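\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\proofof}{\noindent\textit{Proof. }}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\textbf{The method of copula moments in any dimension,\\
without a rank assumption}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Asymptotic normality of copula moment estimators is usually derived
from two hypotheses: that the moments identify the parameter, and that their
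Jacobian has full rank. We prove both properties for regular Archimedean
frailty models. Nothing more is needed in dimension $d\le7$, and in every
dimension it is enough that the score has all its moments. Under a von Mises
condition on the generator, the critical order of integrability of the score
for $d\ge8$ is exactly $1/\{1-\cos(2\pi/(d-1))\}$. Below this order we find
the largest possible loss of rank, and we construct a regular model in which
the estimator has rate $n^{1/3}$, whichever moments are used.\medskip

\noindent\textbf{MSC classification:} Primary 62G05; Secondary 62G20, 62H05.

\noindent\textbf{Keywords:} Archimedean copulas; Asymptotic normality; Frailty
models; Kendall distribution; Method of moments; Rank condition.
\end{abstract}

\section{Introduction}

\noindent Copulas allow the dependence within a random vector to be modelled
separately from its margins. If $\bX=(X_1,\dots,X_d)$, $d\ge2$, has
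distribution function (df) $F$ and continuous margins $F_1,\dots,F_d$, then
\[
F(x_1,\dots,x_d)=C(F_1(x_1),\dots,F_d(x_d)),
\]
where the copula $C$ is the df of $\bU=(F_1(X_1),\dots,F_d(X_d))$ (Sklar,
1959). We suppose that the margins are unknown and that $C=C_{\theta_0}$
belongs to a family $\{C_\theta:\theta\in\mathcal O\}$, with $\mathcal O$ open
in $\R^r$ and $\theta\mapsto C_\theta(\bu)$ continuous for each $\bu$.
Brahimi and Necir (2011) proposed to estimate $\theta_0$ from the
\textit{copula moments} (CM)
\[
M_k(\theta):=\int_{[0,1]^d}C_\theta(\bu)^k\,dC_\theta(\bu),\qquad k=1,2,\dots
\]
These are the moments of the Kendall distribution, that is, of the law of
$C(\bU)$. The method extends the inversion of Kendall's tau to several
parameters. Their main theorem asserts the existence of a consistent and
asymptotically normal root of the first $r$ moment equations. It assumes a
concordance ordering, smoothness, an identification condition [H.1] and a
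nonsingularity condition [H.3].\medskip

\noindent The probabilistic side of the problem is well understood through the
work of Genest and Rivest (1993) and Barbe \textit{et al.} (1996) on the
empirical Kendall distribution. Belalia and Quessy (2024) combined copula
moments with simulation, and Chatelain \textit{et al.} (2020) studied
moment-based estimation for Archimax copulas. Estimators built on other
dependence coefficients are treated by Oh and Patton (2013) and Mazo
\textit{et al.} (2015). As far as we know, results of this kind either assume
the rank condition or check it in particular families.\medskip

\noindent More is known about identification. An Archimedean copula is
determined by its Kendall distribution. This is due to Genest and Rivest
(1993) for $d=2$, to Genest \textit{et al.} (2011) for $d=3$, and to Dietrich
(2026) for all $d$. Such a result gives consistency. It gives no rate, because
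the derivative of a one-to-one map may vanish.\medskip

\noindent Our aim is to settle the rank condition for frailty models, that is,
for the Archimedean generators that are valid in all dimensions. The answer
depends on the integrability of the score, through the number
\begin{equation}\label{pd}
p_d:=\frac1{1-\cos\{2\pi/(d-1)\}},\qquad d\ge7 .
\end{equation}
Note that $p_7=2$ and $p_d\sim d^2/(2\pi^2)$. For $d\le7$, finite and
nonsingular Fisher information implies that the CM estimator is asymptotically
normal. The same holds in any dimension when the score has all its moments.
If $d\ge8$ and the generator has a regular tail, a moment of order $p>p_d$
suffices, and no order $p<p_d$ does. In particular, the infinitesimal version
of Dietrich's theorem is false for every $d\ge8$.\medskip

\noindent The closest earlier argument is that of Dietrich (2026), who reduces
identification to a cyclic pursuit system. Our system (\ref{pursuit}) is a
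linear counterpart of his. His proof uses the fact that the solutions are
bounded a priori. Ours are unbounded unless they are constant, and the work
consists in comparing their growth with the growth that a score in $L^p$
permits.\medskip

\noindent Section \ref{s2} describes the estimator and its expansion. Section
\ref{s3} contains the main results and an example. Their optimality is the
subject of Section \ref{s4}, and Section \ref{s5} concludes. The proofs are in
the Appendix.

\section{Copula moments based estimation}\label{s2}

\noindent Let $\bX_1,\dots,\bX_n$ be independent copies of $\bX$, with
empirical df $F_n$, and let $\Theta\subset\mathcal O$ be a compact
neighbourhood of $\theta_0$. The procedure has three steps.

\begin{itemize}
\item \textbf{Step 1}: Choose weights $w_k\ge0$, not all zero, with
$\sum_kk^4w_k<\infty$, and put $\|z\|_w^2:=\sum_kw_kz_k^2$.
\item \textbf{Step 2}: Compute the rank statistics
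$\widehat M_k:=n^{-1}\sum_{i=1}^nF_n(\bX_i)^k$.
\item \textbf{Step 3}: Let $\widehat\theta$ be a measurable minimizer over
$\Theta$ of $\|\widehat\bM-\bM(\theta)\|_w$, where
$\widehat\bM=(\widehat M_k)_{k\ge1}$ and $\bM=(M_k)_{k\ge1}$.
\end{itemize}

\noindent Pointwise convergence of copulas is uniform, so $\bM$ is continuous
and the minimum is attained. The estimator of Brahimi and Necir corresponds to
$w_k=\mathbf 1\{k\le r\}$. Define the bounded, centred functions
\[
\Lambda_k(\bu):=C(\bu)^k+k\int_{\{\mathbf v\ge\bu\}}C(\mathbf v)^{k-1}
dC(\mathbf v)-(k+1)M_k(\theta_0).
\]
The next statement holds for any copula family. It follows from the classical
theory of V-statistics and of minimum distance estimation (Pollard, 1980), and
we claim no novelty for it.

\begin{proposition}\label{P1}
Suppose that $\bM$ is differentiable at $\theta_0$ for $\|\cdot\|_w$, with
gradients $\dot M_k\in\R^r$, and that
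\begin{itemize}
\item[{\rm[I]}] $\|\bM(\theta)-\bM(\theta_0)\|_w>0$ for all
$\theta\in\Theta\setminus\{\theta_0\}$;
\item[{\rm[R]}] the matrix $J:=\sum_kw_k\dot M_k\dot M_k^T$ is nonsingular.
\end{itemize}
Then, as $n\to\infty$,
\begin{equation}\label{clt}
\sqrt n\,(\widehat\theta-\theta_0)\overset{\mathcal D}{\to}
\mathcal N(0,\Sigma),\qquad
\Sigma:=\operatorname{var}\Big\{J^{-1}\sum_kw_k\dot M_k\Lambda_k(\bU)\Big\}.
\end{equation}
\end{proposition}

\begin{remark}\upshape
Two corrections to Theorem 1 of Brahimi and Necir (2011) should be recorded.
First, its proof treats an estimating equation in which $C_\theta$ replaces
the empirical copula, and the resulting covariance is in general not $\Sigma$.
For $C_\theta(\bu)=u_1u_2u_3\{1+\theta(1-u_1)(1-u_2)\}$ and $\theta_0=0$,
their formula gives $72^2\cdot10/1728=30$, whereas $\Sigma=36^2\cdot3/144=27$.
Second, their ordering condition, read literally, cannot hold for $r\ge2$. It
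would make $\theta\mapsto\int C_\theta(\bu)d\bu$ a continuous injection of
$\mathcal O$ into $\R$.
\end{remark}

\noindent Conditions [I] and [R] play the roles of [H.1] and [H.3]. We shall
deduce them from the usual notion of a regular model, which makes no reference
to copula moments.

\begin{itemize}
\item $[A.1]$ There is a score $\dot\ell\in L^2(C)^r$, with
$\E[\dot\ell\dot\ell^T]$ nonsingular, such that
\[
\varepsilon(h):=\big\|dC_{\theta_0+h}-(1+h^T\dot\ell)\,dC\big\|_{TV}=o(|h|),
\qquad h\to0 .
\]
\end{itemize}

\noindent Here $\|\cdot\|_{TV}$ is the total variation norm. Assumption $[A.1]$
holds whenever the model is differentiable in quadratic mean at $\theta_0$
with nonsingular Fisher information. It implies (Appendix \ref{aP1}) that
$\bM$ is differentiable at $\theta_0$ for every choice of weights, with
\begin{equation}\label{grad}
\dot M_k=\E[\Lambda_k(\bU)\dot\ell(\bU)].
\end{equation}

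\section{Application: Archimedean copula models}\label{s3}

\noindent An Archimedean copula has the form
$\psi(\varphi(u_1)+\dots+\varphi(u_d))$. Following McNeil and
Ne\v slehov\'a (2009), we call $\psi:[0,\infty)\to[0,1]$ the generator, and
$\varphi$ is its generalized inverse. A generator defines a copula in every
dimension if and only if it is completely monotone (Kimberling, 1974). It is
then the Laplace transform of a positive random variable, the frailty.
Examples are the Clayton, Gumbel, Frank and Joe generators with positive
dependence. We use the following assumptions.

\begin{itemize}
\item $[A.2]$ Each $C_\theta$ is Archimedean, and the generator $\psi$ of
$C_{\theta_0}$ is completely monotone.
\item $[A.3]$ The limit
$\lambda:=\lim_{x\to\infty}\psi'(x)\psi'''(x)/\psi''(x)^2-1$ exists in
$[0,\infty)$.
\end{itemize}

\noindent The von Mises condition $[A.3]$ is assumed only where it is
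mentioned. By the monotone density theorem, it holds with $\lambda=1/(a+1)$ if
$\psi$ is completely monotone and regularly varying with index $-a<0$.

\begin{theorem}\label{T1}
Assume $[A.1]$, $[A.2]$ and one of the following conditions:
\begin{itemize}
\item[{\rm(i)}] $d\le7$;
\item[{\rm(ii)}] $\E|\dot\ell|^p<\infty$ for every $p$, or just for some
$p>(d-1)(2e)^{d-1}$;
\item[{\rm(iii)}] $d\ge8$, $[A.3]$ holds, and $\E|\dot\ell|^p<\infty$ for some
$p>p_d$; when $\lambda>0$, $p=p_d$ is enough.
\end{itemize}
Then there are a compact neighbourhood $\Theta$ of $\theta_0$ and an integer
$m$ such that, for all weights with $w_1,\dots,w_m>0$, conditions {\rm[I]} and
{\rm[R]} hold and
\[
\sqrt n\,(\widehat\theta-\theta_0)\overset{\mathcal D}{\to}
\mathcal N(0,\Sigma),\quad\text{with $\Sigma$ positive definite.}
\]
There are also orders $k_1<\dots<k_r$ for which the system
$M_{k_i}(\theta)=\widehat M_{k_i}$, $i=1,\dots,r$, has, with probability
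tending to one, a root satisfying (\ref{clt}) with
$w_k=\mathbf 1\{k\in\{k_1,\dots,k_r\}\}$. Finally, if
$C_\theta\ne C_{\theta_0}$ for all $\theta\neq\theta_0$, then $\Theta$ may be
any compact neighbourhood of $\theta_0$ in $\mathcal O$, with $m$ depending on
$\Theta$.
\end{theorem}

\noindent The integer $m$ need not be known, since the single choice
$w_k=2^{-k}$ serves for all these models. Theorem \ref{T1} rests on a bound
for the space of directions that no moment detects,
\[
\cB:=\{h\in\R^r:\ h^T\dot M_k=0\text{ for all }k\ge1\}.
\]
For $p\ge2$ put
\begin{equation}\label{nu}
\nu(d,p):=\#\Big\{k\in\{1,\dots,d-2\}:\ \cos\frac{2\pi k}{d-1}>1-\frac1p\Big\}.
\end{equation}
Thus $\nu(d,2)=2\lfloor(d-2)/6\rfloor$ and, for $d\ge8$, $\nu(d,p)=0$ if and
only if $p\ge p_d$.

\begin{theorem}\label{T2}
Assume $[A.1]$ and $[A.2]$.
\begin{itemize}
\item[{\rm(a)}] If $d\le7$, then $\cB=\{0\}$.
\item[{\rm(b)}] If $\E|\dot\ell|^p<\infty$ for some $p>(d-1)(2e)^{d-1}$, then
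$\cB=\{0\}$.
\item[{\rm(c)}] If $[A.3]$ holds with $\lambda>0$ and $\E|\dot\ell|^p<\infty$
for some $p\ge2$, then $\dim\cB\le\nu(d,p)$. For $\lambda=0$ the same holds
with $\ge$ in place of $>$ in (\ref{nu}).
\end{itemize}
\end{theorem}

\begin{remark}\label{Rm}\upshape
The first $r$ moments cannot be used in general. For every $d\ge2$ and every
$m$, there is a one-parameter model satisfying the assumptions of Theorem
\ref{T1} in which $\dot M_1=\dots=\dot M_m=0$; see the end of Appendix
\ref{aT3}.
\end{remark}

\subsection{Illustrative example}

\noindent Brahimi and Necir (2011) work with the transformed Gumbel family,
\[
\varphi(u)=(u^{-\alpha}-1)^\beta,\qquad\psi(x)=(1+x^{1/\beta})^{-1/\alpha},
\qquad\alpha>0,\ \beta>1 .
\]
Their expression for its moments is
\begin{equation}\label{bb1}
\frac1{k+1}-\frac{k}{(k+1)\,\beta\,(k+1+\alpha)} .
\end{equation}
It comes from the bivariate Kendall distribution, so it settles [I] and [R]
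only for $d=2$. We check that Theorem \ref{T1} applies for all $d$.

Assumption $[A.2]$ holds. The copula density is
$c_\theta(\bu)=|\psi^{(d)}(s)|\prod_j|\varphi'(u_j)|$, where
$s=\sum_j\varphi(u_j)$. By Fa\`a di Bruno's formula,
\[
|\psi^{(d)}(s)|=\sum_{i=1}^dc_i(\alpha,\beta)\,s^{i/\beta-d}
(1+s^{1/\beta})^{-1/\alpha-i},
\]
with smooth positive coefficients $c_i$. The logarithmic gradient of a sum of
positive terms is a convex combination of their logarithmic gradients.
Applying this to $s$ and to the last display gives, locally uniformly in
$\theta=(\alpha,\beta)$,
\[
|\nabla_\theta\log c_\theta(\bu)|\le c\sum_{j=1}^d|\log\{u_j(1-u_j)\}| .
\]
The margins are uniform, so all moments of the score are locally bounded. The
Fisher information is therefore continuous, and the model is differentiable in
quadratic mean (van der Vaart, 1998, Lemma 7.6). By (\ref{bb1}), the first two
copula moments of a bivariate margin determine
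$(\beta(2+\alpha),\beta(3+\alpha))$ smoothly. This pair is a one-to-one
function of $\theta$ with Jacobian $\beta\neq0$. Hence the model is
identifiable and its information is nonsingular. So $[A.1]$ and (ii) hold, and
(\ref{clt}) is valid with $w_k=2^{-k}$ in every dimension and for every
$\Theta$.

\section{Optimality study}\label{s4}

\noindent The dimension $7$, the order $p_d$ and the count $\nu(d,p)$ cannot be
improved.

\begin{theorem}\label{T3}
Let $d\ge8$ and $2\le p<p_d$. There exist two models of frailty copulas with
the properties below. Both are differentiable in quadratic mean and satisfy
$[A.1]$--$[A.3]$ with $\lambda>0$ and $\E|\dot\ell|^p<\infty$, and in both
$C_{\theta_0}$ is a Clayton copula.
\begin{itemize}
\item[{\rm(a)}] In the first, $\dim\cB=\nu(d,p)$.
\item[{\rm(b)}] In the second, $r=1$ and $\dot M_k=0$ for all $k$. For every
choice of weights and every sufficiently small $\Theta$,
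\[
n^{1/3}(\widehat\theta-\theta_0)\overset{\mathcal D}{\to}\sgn(Z)|Z|^{2/3},
\]
where $Z$ is a centred normal variable with positive variance.
\end{itemize}
\end{theorem}

\noindent Some values of the two constants are given in Table \ref{tab}.

\begin{table}[h]\centering
\begin{tabular}{c|cccccc}
$d$&7&8&9&10&14&20\\\hline\hline
$p_d$&2&2.66&3.41&4.27&8.73&18.46\\
$\nu(d,2)$&0&2&2&2&4&6
\end{tabular}
\caption{Critical order of integrability, and largest loss of rank when the
score is only square integrable and $\lambda>0$.}\label{tab}
\end{table}

\section{Comments and conclusions}\label{s5}

\noindent For a regular frailty model, the CM estimator can be justified
without computing any moment or Jacobian. It is enough to bound the score. For
$d\ge8$ and under $[A.3]$ with $\lambda>0$, a score in $L^p$ guarantees
asymptotic normality if and only if $p\ge p_d$. The threshold
$\cos\{2\pi/(d-1)\}=1/2$ also appears in the phase change of cyclic urns
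(Janson, 2004), although we use no urn theory.

Three limitations should be mentioned. We do not claim that the order in
Theorem \ref{T1}(ii) is optimal. Generators that are not completely monotone
are not covered. Finally, we make no claim of semiparametric efficiency.

\appendix
\section{Appendix}

\noindent The letter $c$ denotes positive constants that may change from line
to line.

\subsection{Proof of Proposition \ref{P1} and of formula (\ref{grad})}
\label{aP1}

Let $H_n$ be the empirical df of the unobserved $\bU_1,\dots,\bU_n$. Almost
surely $\widehat M_k=\int H_n^kdH_n$, and Taylor's formula gives
\[
\widehat M_k-M_k(\theta_0)=\frac1n\sum_{i=1}^n\Lambda_k(\bU_i)
+k\int C^{k-1}(H_n-C)\,d(H_n-C)+R_{nk},
\]
with $|R_{nk}|\le k^2\|H_n-C\|_\infty^2=k^2O_P(n^{-1})$. The middle term is a
completely degenerate V-statistic of order two whose kernel is bounded by
$2k$, so its $L^2$ norm is at most $5k/n$. Hence
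$Z_n:=\sqrt n(\widehat\bM-\bM(\theta_0))$ equals
$n^{-1/2}\sum_i(\Lambda_k(\bU_i))_{k\ge1}+o_P(1)$ in $\|\cdot\|_w$, and
$\|Z_n\|_w=O_P(1)$.

By [R] near $\theta_0$, and by [I] and compactness elsewhere,
$\|\bM(\theta)-\bM(\theta_0)\|_w\ge c|\theta-\theta_0|$ on $\Theta$. As
$\|\bM(\widehat\theta)-\bM(\theta_0)\|_w\le2\|Z_n\|_w/\sqrt n$, we get
$h_n:=\sqrt n(\widehat\theta-\theta_0)=O_P(1)$. Write
$\dot\bM h=(h^T\dot M_k)_{k\ge1}$. The minimizer of $\|Z_n-\dot\bM h\|_w$ is
$h_n^*=J^{-1}\sum_kw_k\dot M_kZ_{nk}$. Comparing $\widehat\theta$ with
$\theta_0+h_n^*/\sqrt n$ gives
\[
\|Z_n-\dot\bM h_n\|_w\le\|Z_n-\dot\bM h_n^*\|_w+o_P(1).
\]
By Pythagoras' theorem and [R], $h_n-h_n^*=o_P(1)$. The central limit theorem
in $\R^r$ now yields (\ref{clt}).

Next assume $[A.1]$ and put
$\dot C(\bu):=\E[\dot\ell(\bU)\mathbf 1\{\bU\le\bu\}]$. Then
$\|C_{\theta_0+h}-C-h^T\dot C\|_\infty\le\varepsilon(h)$. For
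$\gamma\in C^1[0,1]$, split $\int\gamma(C_\theta)dC_\theta-\int\gamma(C)dC$
into $\int\gamma(C)d(C_\theta-C)$ and
$\int\{\gamma(C_\theta)-\gamma(C)\}dC_\theta$. This shows that
\begin{equation}\label{dgamma}
\nabla_\theta\int\gamma(C_\theta)\,dC_\theta\Big|_{\theta_0}
=\int\{\gamma(C)\dot\ell+\gamma'(C)\dot C\}\,dC .
\end{equation}
For $\gamma(u)=u^k$, Fubini's theorem and $\E\dot\ell=0$ turn this into
(\ref{grad}). The same splitting gives, for small $h$ and all $k$,
\begin{equation}\label{rem}
|M_k(\theta_0+h)-M_k(\theta_0)-h^T\dot M_k|\le ck^2\{\varepsilon(h)+|h|^2\}.
\end{equation}
So $\bM$ is differentiable for $\|\cdot\|_w$.\done

\subsection{Linearization of the model}

Assume $[A.1]$ and $[A.2]$. Put $N=d-1$, $\varphi=\psi^{-1}$ and
\[
\psi_j(x):=(-1)^j\psi^{(j)}(x)=\int v^je^{-xv}d\Pi(v)>0,\qquad x>0,
\]
where $\Pi$ is the law of the frailty. By the Cauchy--Schwarz inequality,
$\psi_{j+1}/\psi_j$ is nondecreasing in $j$. Fix $h\in\R^r$ and write
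$C_t=C_{\theta_0+th}$, $\ell=h^T\dot\ell(\bU)$ and $Y_i=\varphi(U_i)$. The
function
\[
D(\bx):=\E[\ell\,\mathbf 1\{Y_1>x_1,\dots,Y_d>x_d\}]
\]
is continuous on $[0,\infty)^d$. With $s=x_1+\dots+x_d$ we have, uniformly in
$\bx$,
\begin{equation}\label{Ct}
C_t(\psi(x_1),\dots,\psi(x_d))=\psi(s)+tD(\bx)+o(t).
\end{equation}
We first transfer this differentiability to the generators.

\begin{lemma}\label{L1}
The generators $\chi_t$ of $C_t$, scaled so that $\chi_t(1)=\psi(1)$, satisfy
\begin{equation}\label{chi}
\chi_t=\psi+t\,\psi_1b+o(t)\quad\text{locally uniformly on }(0,\infty),
\end{equation}
for a continuous function $b$. Whenever (\ref{chi}) holds with $b$ continuous,
for this or another scaling,
\begin{equation}\label{Db}
D(\bx)=\psi_1(s)\Big\{b(s)-\sum_{i=1}^db(x_i)\Big\},\qquad\bx\in(0,\infty)^d,
\end{equation}
and $\ell=0$ almost surely if and only if $b(x)/x$ is constant.
\end{lemma}

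\proofof We use a local form of the stability argument of Hyers (1941). Let
$L\ge1$ and let $f$ be bounded on $[0,L]$, with $f(1)=0$ and
$|f(x+z)-f(x)-f(z)|\le\eta$ whenever $x,z\ge0$ and $x+z\le L$. Then
\begin{equation}\label{hyers}
\sup_{[0,L]}|f|\le3(L+1)\eta .
\end{equation}
Indeed, let $\tilde f(x)=f(x)-xf(L)/L$ and $S=\sup|\tilde f|$. We have
$2|\tilde f(x)|\le S+\eta$ for $x\le L/2$, and
$|\tilde f(x)|\le|\tilde f(L-x)|+\eta$ for $x>L/2$. So $S\le3\eta$, and
(\ref{hyers}) follows because $|f(L)|/L=|\tilde f(1)|$.

Now $\chi_t(x+z)=C_t(\chi_t(x),\chi_t(z),1,\dots,1)$. By induction,
$\chi_t(L)\to\psi(L)>0$ for every integer $L$. For small $t$, the function
$T_t=\varphi\circ\chi_t$ therefore maps $[0,L]$ into $[0,L+1]$. The convex
function $\varphi$ is $C^1$ on $(0,1]$, so (\ref{Ct}) gives, uniformly for
$x+z\le L$,
\[
T_t(x+z)=T_t(x)+T_t(z)+tB(T_t(x),T_t(z))+o(t),
\]
where $B(x,z)=\varphi'(\psi(x+z))D(x,z,0,\dots,0)$ is continuous. Apply
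(\ref{hyers}) to $b_t(x)=(x-T_t(x))/t$. It shows that $T_t(x)\to x$ uniformly
on $[0,L]$. Applied next to $b_t-b_{t'}$, it shows that $b_t$ converges
uniformly on $[0,L]$ as $t\to0$. The limit $b$ satisfies (\ref{chi}).

Conversely, (\ref{chi}) gives $T_t(x)=x-tb(x)+o(t)$ and
$T_t^{-1}(x)=x+tb(x)+o(t)$, locally uniformly. The left side of (\ref{Ct})
equals $\psi(T_t(\sum_iT_t^{-1}(x_i)))$, whence (\ref{Db}). Finally $\ell=0$
if and only if $D=0$, and the continuous solutions of $b(s)=\sum_ib(x_i)$ are
the multiples of $x$.\done

For $2\le j\le d$, the vector $(Y_1,\dots,Y_j)$ has density
$\psi_j(x_1+\dots+x_j)$. The sum $S_j=Y_1+\dots+Y_j$ thus has density
$\rho_j(x)=x^{j-1}\psi_j(x)/(j-1)!$, and given $S_j$ the vector is uniform on
a simplex. Define the continuous functions
\begin{equation}\label{Delta}
\Delta_j(x):=\E[\ell\,\mathbf 1\{S_j>x\}]-\frac{\rho_j(x)}{\psi_1(x)}\,
\E[D(Y_1,\dots,Y_j,0,\dots,0)\mid S_j=x],\quad x>0 .
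\end{equation}
Note that $\psi_1\Delta_j$ is integrable.

\begin{lemma}\label{L2}
Let (\ref{chi}) hold and put $g(x)=\psi_1(x)b(x)/x$. In the sense of
distributions on $(0,\infty)$,
\begin{equation}\label{Dg}
\Delta_j=\frac{x^j}{(j-1)!}\Big\{(-1)^{j-1}g^{(j-1)}
-\frac{\psi_j}{\psi_1}\,g\Big\},\qquad2\le j\le d .
\end{equation}
Moreover
\begin{equation}\label{MD}
h^T\dot M_k=-k\int_0^\infty\psi^{k-1}\psi_1\Delta_d\,dx,
\end{equation}
and $h\in\cB$ if and only if $\Delta_d=0$.
\end{lemma}

\proofof Let $C_t^{[j]}$ be the $j$-variate margin of $C_t$. For
$\gamma\in C^1[0,1]$ put $I(t)=\int\gamma(C_t^{[j]})dC_t^{[j]}$ and
$G=\gamma\circ\psi$. Formula (\ref{dgamma}), applied to this margin, gives
\begin{equation}\label{I1}
I'(0)=\E[\ell\,G(S_j)]+\E[\gamma'(\psi(S_j))D(Y_1,\dots,Y_j,0,\dots,0)]
=\int_0^\infty G'\Delta_j\,dx .
\end{equation}
This contains (\ref{MD}), and the last assertion follows from the Weierstrass
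approximation theorem.

We compute $I'(0)$ in a second way. By Leibniz's rule,
\[
\mathcal S_jy:=\sum_{i=0}^{j-1}\frac{(-x)^i}{i!}y^{(i)}
=\frac{(-1)^{j-1}x^j}{(j-1)!}\Big(\frac yx\Big)^{(j-1)} .
\]
McNeil and Ne\v slehov\'a (2009, Sections 2--4) show that
$(-1)^{j}\chi_t^{(j-2)}$ exists and is convex, and that the Kendall
distribution of $C_t^{[j]}$ is the law of $\chi_t(R_t)$, where $R_t>0$ and
$P(R_t>x)=\mathcal S_j\chi_t(x)$ almost everywhere. By convexity, the
derivatives in $\mathcal S_j\chi_t$ are also distributional derivatives.

Choose $\gamma$, constant near $0$ and near $1$, so that $G'$ is a given test
function on $(0,\infty)$. By (\ref{chi}) and the monotonicity of $\chi_t$, we
have $\gamma\circ\chi_t=G-tG'b+o(t)$ uniformly on $(0,\infty)$. Hence
\[
I(t)=G(0)+\langle\mathcal S_j\chi_t,G'\rangle-t\,\E[(G'b)(R_t)]+o(t).
\]
By (\ref{chi}) again,
$\mathcal S_j\chi_t=\mathcal S_j\psi+t\mathcal S_j(\psi_1b)+o(t)$ as
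distributions. In particular the law of $R_t$ tends vaguely to that of $S_j$.
So $I'(0)=\langle\mathcal S_j(\psi_1b)-\rho_jb,G'\rangle$, and comparison with
(\ref{I1}) proves (\ref{Dg}).\done

\subsection{Proof of Theorem \ref{T2}}

Let $h\in\cB$. By Lemma \ref{L2}, the continuous function $g$ solves
$(-1)^Ng^{(N)}=(\psi_d/\psi_1)g$, so it is smooth. Put
\[
\delta_j:=\frac{(-1)^jg^{(j)}}{\psi_{j+1}},\qquad
q_j:=\frac{\psi_{j+2}}{\psi_{j+1}},\qquad
\omega:=\max_{0\le j<N}\delta_j-\min_{0\le j<N}\delta_j .
\]
Then $\delta=(\delta_0,\dots,\delta_{N-1})$ solves the cyclic system
\begin{equation}\label{pursuit}
\delta_j'=q_j(\delta_j-\delta_{j+1}),\quad0\le j<N,\qquad
\delta_N=\delta_0=b(x)/x,
\end{equation}
whose rates satisfy
\begin{equation}\label{rates}
0<q_0\le q_1\le\cdots,\qquad(\log q_j)'=q_j-q_{j+1},\qquad
(\log\psi_1)'=-q_0 .
\end{equation}
If $\omega$ vanishes at one point, then $\delta$ is constant by uniqueness for
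(\ref{pursuit}). Lemma \ref{L1} then gives $\ell=0$, and $[A.1]$ gives $h=0$.
This settles $d=2$. From now on $N\ge2$ and $h\ne0$, so that $\omega>0$
everywhere. The integrability of the score limits the growth of $\omega$.

\begin{lemma}\label{L3}
Let $\E|\ell|^p<\infty$, $p\ge2$, and let $\epsilon>0$. Along some sequence
$x\to\infty$, $xq_0(x)$ is bounded away from zero and
\[
\omega(x)=O\big(x^{\epsilon}\{x\psi_1(x)\}^{-1/p}\big).
\]
\end{lemma}

\proofof Put $\mu_j=x^j\psi_j$. We have $\mu_0,\mu_1\le1$, and
$\mu_1\to0$ at infinity by dominated convergence. Formula (\ref{Dg}) reads
$\Delta_j=x\rho_j(\delta_{j-1}-\delta_0)$. H\"older's inequality gives
$|D(\bx)|\le c\,\psi(s)^{1-1/p}$, and then, by (\ref{Delta}),
\[
|\delta_{j-1}-\delta_0|\le c\,\frac{(\mu_0+\dots+\mu_{j-1})^{1-1/p}}{\mu_j}
+c\,\frac{\mu_0^{1-1/p}}{\mu_1},\qquad2\le j\le d .
\]
The ratios $\mu_{i+1}/\mu_i$ are nondecreasing in $i$. On a set where
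$xq_0=\mu_2/\mu_1$ is bounded away from zero, we thus have $\mu_i\le c\mu_j$
for $1\le i\le j\le d$, and so
\begin{equation}\label{om}
\omega\le c\,(\mu_1^{-1/p}+\mu_0^{1-1/p}/\mu_1).
\end{equation}

Suppose first that $\mu_1(x)\le x^{-\epsilon}$ for all large $x$. Integration
gives $\psi(x)\le x^{-\epsilon}/\epsilon$, so
$\mu_1/\mu_0=-d\log\psi/d\log x\ge\epsilon/2$ along a sequence tending to
infinity. There $\mu_2/\mu_1\ge\epsilon/2$, and (\ref{om}) gives
$\omega=O(\mu_1^{-1/p})$.

Otherwise $\mu_1(z)>z^{-\epsilon}$ for arbitrarily large $z$. For such a $z$,
let $x$ maximize $\mu_1$ on $[z,\infty)$. Then $\mu_1(x)\ge x^{-\epsilon}$ and
$\mu_1'(x)\le0$, that is, $xq_0(x)\ge1$. Now (\ref{om}) gives
$\omega(x)=O(x^\epsilon)$, which suffices since $\mu_1\le1$.\done

\noindent\textbf{Proof of (a).} Here $2\le N\le6$. Consider
\[
V:=\min_{y\in\R}\sum_{j=0}^{N-1}\frac{(\delta_j-y)^2}{q_j}>0 .
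\]
Let $y=y(x)$ be the minimizer and $\bar y$ the arithmetic mean of the
$\delta_j$. Put $z_j=\delta_j-y$, $\bar z_j=\delta_j-\bar y$ and
$\sigma=q_1-q_0\ge0$. Since $\sum_jz_j/q_j=0$, relations (\ref{pursuit}) and
(\ref{rates}) give
\begin{equation}\label{V1}
V'=\sum_j2z_j(z_j-z_{j+1})+\sum_j(q_{j+1}-q_j)\frac{z_j^2}{q_j}
\ge\sum_j(\delta_{j+1}-\delta_j)^2+\sigma\frac{z_0^2}{q_0}.
\end{equation}
The smallest nonzero eigenvalue of the Laplacian of the $N$-cycle is
$2-2\cos(2\pi/N)$, which is at least $1$ because $N\le6$. Also
$\sum_j\bar z_j^2/q_j=V+(y-\bar y)^2\sum_j1/q_j$. Therefore
\begin{align}
\sum_j(\delta_{j+1}-\delta_j)^2\ge\sum_j\bar z_j^2
&\ge q_0\sum_j\frac{\bar z_j^2}{q_j}+\sigma\sum_{j\ge1}\frac{\bar z_j^2}{q_j}
\notag\\
&\ge q_0V+(y-\bar y)^2+\sigma\sum_{j\ge1}\frac{\bar z_j^2}{q_j}.\label{V2}
\end{align}
As $\sigma\le q_j$ for $j\ge1$ and $N-1\le5$,
\begin{equation}\label{V3}
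\sigma\sum_{j\ge1}\frac{z_j^2}{q_j}
\le10(y-\bar y)^2+2\sigma\sum_{j\ge1}\frac{\bar z_j^2}{q_j}.
\end{equation}
Inequalities (\ref{V1})--(\ref{V3}) yield $V'\ge(q_0+\sigma/10)V$. By
(\ref{rates}), the positive function $V\psi_1q_0^{1/10}$ is nondecreasing.

On the other hand $V\le N\omega^2/q_0$. Along the sequence of Lemma \ref{L3},
with $p=2$ and $\epsilon=1/40$,
\[
V\psi_1q_0^{1/10}=O\big(x^{1/20-1}q_0^{-9/10}\big)=O(x^{-1/20})\to0 .
\]
This contradiction shows that $\cB=\{0\}$.\medskip

For the other two parts we use $\xi=-\log\psi_1(x)$ as the variable. It tends
to infinity with $x$. System (\ref{pursuit}) and Lemma \ref{L3}, with
$\epsilon=1/p$, give
\begin{equation}\label{xi}
\frac{d\delta_j}{d\xi}=\frac{q_j}{q_0}(\delta_j-\delta_{j+1}),\qquad
\liminf_{\xi\to\infty}e^{-\xi/p}\omega(\xi)<\infty .
\end{equation}

\noindent\textbf{Proof of (b).} We use a contraction argument of Doeblin type.
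Fix a large $\xi$ and put $v_j(t)=\delta_j(\xi-t)$, $0\le t\le N$. Then
$v_j'=(q_j/q_0)(v_{j+1}-v_j)$. So $\max_jv_j$ is nonincreasing and $\min_jv_j$
is nondecreasing, and $\omega$ is nondecreasing in $\xi$.

After a common affine change of the $v_j$, assume that $\min_jv_j(0)=0$,
$\max_jv_j(0)=1$ and $v_0(0)\ge1/2$. All $v_j$ stay in $[0,1]$. From
$v_0'\ge-v_0$ we get $v_N=v_0\ge e^{-N}/2$ on $[0,N]$. If $v_{j+1}\ge a>0$ on
$[i,N]$, then $q_j/q_0\ge1$ gives $v_j\ge(1-e^{-1})a\ge a/2$ on $[i+1,N]$.
Applying this for $j=N-1,\dots,1$, we find $\min_jv_j(N)\ge(2e)^{-N}$. Hence
\[
\omega(\xi-N)\le\{1-(2e)^{-N}\}\,\omega(\xi).
\]
Thus $\omega(\xi)\ge c\exp\{\xi/(N(2e)^N)\}$ for large $\xi$, which
contradicts (\ref{xi}).\medskip

\noindent\textbf{Proof of (c).} \textit{Limits of the rates.} Assumption
$[A.3]$ says that $(1/q_0)'\to\lambda$. Hence $1/(xq_0)\to\lambda$ and,
uniformly for $z$ near $0$, $q_0(x)/q_0(x+z/q_0(x))\to1+\lambda z$. By
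integration,
\[
\psi_1(x+z/q_0(x))/\psi_1(x)\to(1+\lambda z)^{-1/\lambda},
\]
the limit being $e^{-z}$ if $\lambda=0$. Every derivative in $z$ of the left
side is convex or concave, so the derivatives of all orders converge too. At
$z=0$ this gives $\psi_{j+1}/(\psi_1q_0^j)\to\prod_{0\le i<j}(1+i\lambda)$.
Consequently $q_j/q_0\to a_j:=1+j\lambda$.

\textit{Reduction to eigenvalues.} The following argument is classical for
asymptotically constant systems (see Coppel, 1965). Let $E$ be $\R^N$ modulo
constant vectors. The oscillation $\omega$ is a norm on $E$. On this space
(\ref{xi}) reads $d\delta/d\xi=(A+o(1))\delta$, where $A$ is induced by the
matrix $(\tilde Av)_j=a_j(v_j-v_{j+1})$. Write $E=E_-\oplus E_+$, where $E_-$
and $E_+$ are the spectral subspaces of $A$ for the eigenvalues with real part
$\le1/p$ and $>1/p$. Choose $\kappa>1/p$ smaller than all the real parts in
the second group. For a Euclidean norm on $E$, put
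\[
Q(v):=\int_0^\infty|e^{-t(A-\kappa)}v_+|^2dt
-\int_0^\infty|e^{t(A-\kappa)}v_-|^2dt .
\]
The derivative of $Q$ along $v'=(A-\kappa)v$ is $|v_+|^2+|v_-|^2$. So there is
$\xi_0$ such that $e^{-2\kappa\xi}Q(\delta(\xi))$ is strictly increasing on
$[\xi_0,\infty)$ for every solution that is nonzero in $E$. For
$h\in\cB\setminus\{0\}$ this function tends to $0$ along a sequence, by
(\ref{xi}). Thus $Q(\delta(\xi_0))<0$, and $\delta(\xi_0)\notin E_+$.

By (\ref{Db}) and the normalization $b(1)=0$, the function $b$ depends
linearly on $h$. The map sending $h\in\cB$ to the class of $\delta(\xi_0)$ in
$E/E_+$ is therefore linear and injective. So $\dim\cB\le\dim E_-$.

\textit{Counting eigenvalues.} The eigenvalues of $\tilde A$, with their
multiplicities, are the roots of $\prod_{j<N}(1-z/a_j)=1$. On the half-plane
$\re z<1$, the function $\Phi(z)=\sum_j\log(1-z/a_j)$ has $\re\Phi'<0$, so it
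is injective. The roots in this half-plane are therefore simple, and they
satisfy $\Phi(z)=2\pi\mathrm ik$ for distinct integers $k$. The value $k=0$
corresponds to $z=0$, which is removed on passing to $E$.

Let $z\neq0$ be a root with $\re z\le1/p$, and let $\phi_j\in(-\pi/2,\pi/2)$
be the argument of $1-z/a_j$. The $\phi_j$ have mean $2\pi k/N$, so
$0<|k|<N/4$. The moduli of the $1-z/a_j$ have product $1$. By concavity of
$\log\cos$,
\[
\cos\frac{2\pi k}N\ge\Big(\prod_j\cos\phi_j\Big)^{1/N}
=\Big(\prod_j\re(1-z/a_j)\Big)^{1/N}
\ge\Big(\prod_j\Big(1-\frac1{pa_j}\Big)\Big)^{1/N}\ge1-\frac1p .
\]
The last inequality is strict if $\lambda>0$. These integers $k$ are nonzero
and distinct modulo $N$, which gives the stated bound on $\dim E_-$.\done

\subsection{Proof of Theorem \ref{T1}}

In each of the three cases, Theorem \ref{T2} gives $\cB=\{0\}$. So there are
$k_1<\dots<k_r$ such that $\tilde M=(M_{k_1},\dots,M_{k_r})$ has a nonsingular
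Jacobian $\tilde J$ at $\theta_0$. On a small closed ball $\Theta_0$ centred
at $\theta_0$,
\begin{equation}\label{ball}
|\tilde J^{-1}\{\tilde M(\theta)-\tilde M(\theta_0)\}-(\theta-\theta_0)|
\le|\theta-\theta_0|/2 .
\end{equation}
Hence [I] and [R] hold with $\Theta=\Theta_0$ as soon as
$w_{k_1},\dots,w_{k_r}>0$. We take $m=k_r$ and apply Proposition \ref{P1}. By
(\ref{grad}), the covariance between $J^{-1}\sum_kw_k\dot M_k\Lambda_k(\bU)$
and $\dot\ell(\bU)$ is the identity matrix. So $\Sigma$ is positive definite.

By (\ref{ball}), with probability tending to one the continuous map
\[
\theta\mapsto\theta-\tilde J^{-1}\{\tilde M(\theta)
-(\widehat M_{k_1},\dots,\widehat M_{k_r})\}
\]
sends $\Theta_0$ into itself. Brouwer's theorem provides a root of the system.
This root is a minimizer in Step 3 for the indicator weights, so it satisfies
(\ref{clt}).

Only the last assertion uses Theorem 1.1 of Dietrich (2026): for $d\ge2$, two
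$d$-dimensional Archimedean copulas with the same Kendall distribution are
equal. A law on $[0,1]$ is determined by its moments. So the open sets
$\{\theta:M_k(\theta)\ne M_k(\theta_0)\}$, $k\ge1$, cover the compact set
$\Theta\setminus\operatorname{int}\Theta_0$. Finitely many of them suffice,
and [I] holds on $\Theta$ once $m$ is enlarged.\done

\subsection{Proof of Theorem \ref{T3}}\label{aT3}

\textit{Construction.} The number $\nu=\nu(d,p)$ is even and positive. As
$a\to\infty$, the polynomial $\prod_{j=1}^N(z+j/a)-\prod_{j=1}^N(1+j/a)$ tends
to $z^N-1$, so it has roots tending to $e^{2\pi\mathrm ik/N}$,
$1\le k\le\nu/2$. For large $a$ we thus obtain $\eta\in(0,a/p)$ and distinct
complex numbers $s_1,\dots,s_{\nu/2}$ with
\begin{equation}\label{roots}
\prod_{j=1}^N(s_k+j)=\prod_{j=1}^N(a+j),\qquad
\operatorname{Im}s_k>0,\qquad\re s_k\ge a-\eta .
\end{equation}
For $\re s>0$ and $v>0$, let $\pi_s(v)=v^{s-1}e^{-v}/\Gamma(s)$ and
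$F_s=(\pi_s-\pi_{s+1})/\pi_a$. Let $f_1,\dots,f_\nu$ be the real and imaginary
parts of the $F_{s_k}$, and let $f_{\nu+1}=F_{a+1}$. The vector
$f=(f_1,\dots,f_{\nu+1})$ is $O(v^{-\eta})$ at $0$ and has polynomial growth
at infinity. For $\vartheta\in\R^{\nu+1}$, let $\chi_\vartheta$ be the Laplace
transform of the probability density proportional to
\[
\pi_a(v)\big\{1+\tfrac12\sin\big(2\vartheta^Tf(v)\big)\big\},
\]
and let $C_\vartheta$ be the copula it generates. At the true value
$\vartheta=0$ we get the Clayton generator $\psi(x)=(1+x)^{-a}$. So $[A.2]$
holds, and $[A.3]$ holds with $\lambda=1/(a+1)$.

\textit{Regularity.} Put $\chi_{\vartheta,j}=(-1)^j\chi_\vartheta^{(j)}$, and
let $\partial^i$ denote any derivative of order $i\in\{1,2\}$ in $\vartheta$.
Since $2\eta<a$, we may differentiate under the integral. Uniformly in
$\vartheta$, $x\ge0$ and $0\le j\le d+2$,
\[
\chi_{\vartheta,j}(x)\asymp(1+x)^{-a-j},\qquad
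|\partial^i\chi_{\vartheta,j}(x)|\le c(1+x)^{-a-j+i\eta}.
\]
The copula density is
$c_\vartheta(\bu)=\chi_{\vartheta,d}(S)/\prod_j\chi_{\vartheta,1}(x_j)$, where
$x_j=\chi_\vartheta^{-1}(u_j)$ and $S=\sum_jx_j$. Implicit differentiation
gives $|\partial^ix_j|\le c(1+x_j)^{1+i\eta}$, and then the chain rule gives
\[
|\partial^i\log c_\vartheta(\bu)|\le c(1+S)^{i\eta}.
\]
Under $C_\vartheta$, the density of $S$ is
$x^N\chi_{\vartheta,d}(x)/N!\le c(1+x)^{-a-1}$. As $p\eta<a$, the scores are
bounded in $L^{p'}(C_\vartheta)$ for some $p'>p$, uniformly in $\vartheta$.
The Fisher information is therefore continuous, and the model is
differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Also
$\sup_\vartheta\int|\partial^2c_\vartheta|\,d\bu<\infty$, so
$\varepsilon(h)=O(|h|^2)$.

\textit{Proof of (a).} The function $\pi_s-\pi_{s+1}$ has integral zero and
Laplace transform $x(1+x)^{-s-1}$. Hence (\ref{chi}) holds at $\vartheta=0$ in
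every direction. Taking real and imaginary parts where needed, the direction
$F_s$ corresponds to
\[
g(x)=(1+x)^{-s-1},\qquad b(x)/x=a^{-1}(1+x)^{a-s}.
\]
The numbers $s_k$, $\bar s_k$, $a+1$ and $a$ are distinct. So $b(x)/x$ is
nonconstant in every nonzero direction, and the information is nonsingular by
Lemma \ref{L1}, whose proof does not use nonsingularity. This proves $[A.1]$.
By (\ref{Dg}),
\[
\Delta_d(x)=\frac{x^d}{N!}\Big\{\prod_{j=1}^N(s+j)-\prod_{j=1}^N(a+j)\Big\}
(1+x)^{-s-d}.
\]
This is zero for $s=s_k$, by (\ref{roots}), and positive for $s=a+1$. By
(\ref{MD}), $\dot M_k=(0,\dots,0,\beta_k)^T$ with $\beta_k<0$ for every $k$.
Thus $\dim\cB=\nu$.

\textit{Proof of (b).} Restrict the model to the $C^1$ curve
\[
\vartheta(\theta)=(\theta,0,\dots,0,\zeta),\qquad
\zeta=\sgn(\theta)|\theta|^{3/2},\qquad\theta_0=0 .
\]
Its score at $0$ is the first component of the previous score. So it has all
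the required regularity, and its moments have zero derivative at $0$. By
(\ref{rem}), in $\|\cdot\|_w$,
\[
\bM(\theta)-\bM(0)=\zeta\beta+O(\theta^2)=\zeta\beta+o(|\zeta|),\qquad
\beta=(\beta_k)_{k\ge1},
\]
and $\|\beta\|_w>0$ for all weights. Proposition \ref{P1} therefore applies to
the parameter $\zeta$ on every small neighbourhood of $0$. It shows that
$\sqrt n\,\widehat\zeta$ converges in law to a centred normal variable $Z$.
The variance is positive, because by (\ref{grad}) the covariance of
$\sum_kw_k\beta_k\Lambda_k(\bU)$ with the last component of the score of the
full model is $\|\beta\|_w^2$. Since
$\widehat\theta=\sgn(\widehat\zeta)|\widehat\zeta|^{2/3}$, the result
follows.\done

To justify Remark \ref{Rm}, repeat the construction for any $d\ge2$ and $a>0$
with $f=(F_{a+1},\dots,F_{a+m+1})$. Now $\eta$ may be taken arbitrarily small,
so the score has all its moments. The information is nonsingular as before.
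Restrict this $(m+1)$-parameter model to a line through $0$ orthogonal to
$\dot M_1,\dots,\dot M_m$.

\end{document}
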